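\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\spn}{\mathrm{sp}}

\title{\bf How long a horizon does a random deterministic MDP need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines the horizon $1/(1-\beta)$ beyond which every $\beta$-discounted optimal policy is gain-optimal, for the deterministic MDP on the complete digraph with $n$ states and independent exponential or uniform costs. With probability tending to $1/e$, this horizon is $(\log n)^{7/2}$ up to a factor $\log\log n$. Otherwise it is of order $\log n$. Earlier general bounds are polynomial in $n$ on this model. In the first case we also determine the relative loss of gain just below the threshold: it is $(1-\beta)^2(\log n)^{4}$, up to a factor $O(\log\log n)$.
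\end{abstract}

\section{Concepts and main result}

A deterministic Markov decision process (MDP) is a digraph on a finite set of states $\Xc$. The actions available at $x$ are the arcs that leave $x$, and an arc $e$ pays a reward $r(e)$. A \emph{policy} $\pi$ selects one arc out of every state. Started at $x$, it follows arcs $e_0,e_1,\dots$ and ends up running around a cycle, called a \emph{cycle of $\pi$}. We use three scores:
\begin{itemize}
\item the $\beta$-discounted score ${\rm V}^\pi_\beta(x):=\sum_{t\ge0}\beta^t r(e_t)$, whose \emph{horizon} is $1/(1-\beta)$;
\item the gain $g^\pi(x)$, which is the mean reward of the cycle reached from $x$;
\item the bias $h^\pi(x)$, which is the Ces\`aro sum of the terms $r(e_t)-g^\pi(x)$.
\end{itemize}
Let $\Pi^*_\beta$ and $\Pi^*_{-1}$ be the sets of policies that maximize the discounted score and the gain, respectively, from every state. We write $g^*$ for the optimal gain and $\spn(u):=\max u-\min u$. By \citet{blackwell}, $\Pi^*_\beta\subseteq\Pi^*_{-1}$ when $\beta$ is close enough to $1$. We study the point where this starts:
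\[
\beta_{-1}:=\inf\bigl\{b\in[0,1):\ \Pi^*_\beta\subseteq\Pi^*_{-1}\text{ for all }\beta\in(b,1)\bigr\},
\qquad T_{-1}:=\frac1{1-\beta_{-1}} .
\]
The horizon $T_{-1}$ governs the cost of optimizing the gain with a discounted algorithm.

\citet{boone} bounds $T_{-1}$ by the largest ratio $(\spn(h^*)+\spn(h^\pi))/(g^*(x)-g^\pi(x))$ with a positive denominator, where $h^*$ is the optimal bias, and gives an instance attaining the bound. Worst-case bounds in terms of the size of the data are due to \citet{zp}, \citet{gcp}, \citet{ggk} and \citet{aggk}. For deterministic MDPs and games with randomly perturbed rewards, a horizon polynomial in the number of states suffices \citep{ls24,ls26}; see also \citet{acl}. Experiments of \citet{madani} with value iteration on sparse random graphs hint that polylogarithmic horizons may be enough on typical instances. We are not aware of any earlier result identifying the order of $T_{-1}$ on a large random deterministic MDP.

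We identify it for the standard random instance of the minimum mean cycle problem. The MDP $M_n$ has $n$ states and one arc for every ordered pair $(x,y)$, loops included. This arc has reward $-W_{xy}$, where the costs $W_{xy}$ are independent exponential variables of mean $1$. Put
\[
\ell:=\log n,\qquad \Lc_n:=\bigl\{g^*(M_n)<-1/(en)\bigr\}.
\]
The optimal cycle is long on $\Lc_n$ and short otherwise, and $\P(\Lc_n)\to1/e$ \citep{mw}. A statement holds \emph{with high probability (w.h.p.) on} an event if the probability that the event occurs and the statement fails tends to $0$.

\begin{theorem}\label{thm:main}
The threshold of $M_n$ satisfies the following.
\begin{enumerate}
\item[(i)] W.h.p.\ on $\Lc_n$,
\[
\frac{(\log n)^{7/2}}{\log\log n}\ \le\ T_{-1}\ \le\ (\log n)^{7/2}\log\log n .
\]
\item[(ii)] For every sequence $a_n\to\infty$, w.h.p.\ on $\Lc_n^c$, we have $\frac1{5000}\log n\le T_{-1}\le a_n\log n$.
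\end{enumerate}
In particular, $\log T_{-1}/\log\log n$ converges in distribution to a variable that equals $7/2$ with probability $1/e$, and $1$ otherwise.
\end{theorem}

\begin{corollary}\label{cor:vi}
Run $\lceil9\ell^{7/2}(\log\ell)^2\rceil$ steps of discounted value iteration on $M_n$, from the zero vector and with horizon $\ell^{7/2}\log\ell$. W.h.p., the resulting greedy policy is exactly gain-optimal.
\end{corollary}

For comparison, the bound of \citet{boone} is at least of order $n^2$ on $M_n$. Indeed, a policy that visits all states in a fixed order and then stays on the second cheapest loop loses order $1/n$ in gain, and its bias has span of order $n$.

Here is an informal account of the exponent $7/2$. Rescale the costs so that the optimal mean cost is about $1$. On $\Lc_n$, the cumulative reward along a nearly optimal cycle behaves like a random walk confined to a strip of width $\ell$, and the best cycles have length about $\ell^3$. This picture is due to \citet{ding}, \citet{mw} and \citet{dsw}. We show that the best gain is separated from the others by about $\ell^{-3}$ or more. Discounting adds to the score of a cycle $1-\beta$ times its mean height in the strip. Heights range over an interval of length $\ell$, which suggests the horizon $\ell^4$. However, all competing cycles use the same strip, and their mean heights lie within about $\sqrt\ell$ of its middle. The threshold is therefore reached when $(1-\beta)\sqrt\ell\approx\ell^{-3}$.

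The theorems also hold for uniform costs (Remark~\ref{rem:uniform}). We make no claim about sparse graphs or stochastic transitions.

\section{The loss of gain below the threshold}

The lower bound in Theorem~\ref{thm:main}(i) follows from a more precise result.

\begin{theorem}\label{thm:loss}
There is a constant $C$ such that the following holds w.h.p.\ on $\Lc_n$. For every $\beta$ with $(\ell\log\ell)^3\le1/(1-\beta)\le\ell^{7/2}/\log\ell$, every $\pi\in\Pi^*_\beta(M_n)$ and every state $x$,
\[
\frac{(1-\beta)^2\ell^4}{C\log\ell}\ \le\ \frac{g^*-g^\pi(x)}{|g^*|}\ \le\ C(1-\beta)^2\ell^4\log\ell .
\]
\end{theorem}

The proof occupies this section. Throughout, $n$ is large and $C$ is an absolute constant that may change from line to line. We set
\[
\lambda:=1-\beta,\qquad \kappa:=\pi^2/2=4.93\ldots,\qquad \delta:=\kappa/\ell^2 .
\]
We fix any sequence $K=K(n)\to\infty$ with $\exp(K^4)\le(\log\ell)^{1/10}$. Paths and cycles do not repeat states.

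\subsection{Normalization and tools}

Multiply all costs by $ne^{1-\delta}$. The cost of $(x,y)$ is then the first point of a Poisson process of rate $e^{\delta-1}/n$ on $(0,\infty)$. Add a parallel arc for each later point. An arc $e$ of cost $w(e)$ now receives the reward $r(e):=1-w(e)$. The new arcs are dominated and the change of rewards is affine, so $T_{-1}$ is unchanged. From now on, all scores refer to these rewards.

For a cycle $\gamma$, let $|\gamma|$ be its length, $r(\gamma)$ and $w(\gamma)$ its total reward and cost, and $\bar r(\gamma):=r(\gamma)/|\gamma|$. The optimal cycle $\gamma^*$ is a.s.\ unique, and $L:=|\gamma^*|$. The event $\Lc_n$ becomes $\{1-g^*>e^{-\delta}\}$.

We need two known facts on the minimum mean cost $\mathcal W$ of a cycle, in the original units and without loops. First, $\P(n\mathcal W>1/e)\to\exp(-1+1/e)$ \citep[Theorem~5.1]{mw}. Second, given that event, both $\ell^3(en\mathcal W-1-\delta)$ and the length of the minimizing cycle divided by $\ell^3$ are tight \citep[Theorem~1.1]{dsw}. The cheapest loop is independent of the other arcs, and $n$ times its cost is exponential of mean $1$. Hence $\P(\Lc_n)\to1/e$, and w.h.p.\ on $\Lc_n$,
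\begin{equation}\label{eq:dsw}
|g^*|\le K\ell^{-3},\qquad L\le K\ell^3 .
\end{equation}

Let $\xi_1,\xi_2,\dots$ be independent with density $e^{x-1}$ on $(-\infty,1)$. They have mean $0$ and variance $1$. We write $S_t$ for the random walk with these steps, started at $0$ unless stated otherwise. We also write $S_t$ for the cumulative reward of the first $t$ arcs of a path.

The rewards of the arcs from $x$ to $y$ have intensity $n^{-1}e^{\delta-r}$ with respect to the law of $\xi_1$. Fix a digraph with $v$ numbered vertices and $k$ numbered arcs. By Mecke's formula \citep{lp}, the expected number of its copies whose rewards form a vector in $G\subseteq\mathbb R^k$ is
\begin{equation}\label{eq:count}
n(n-1)\cdots(n-v+1)\;n^{-k}e^{\delta k}\;\E\bigl[e^{-S_k};\,(\xi_1,\dots,\xi_k)\in G\bigr].
\end{equation}
To show that copies exist, we use the inequality of \citet{janson90} in the following form.

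\begin{lemma}\label{lem:janson}
Let $\Fc$ be a measurable family of $k$-tuples of distinct weighted arcs. Let $X$ be the number of members present, with $\mu:=\E X<\infty$. Suppose that, after inserting any member $\gamma$, the expected number of members present that use an arc of $\gamma$ is at most $Y$. Then $\P(X=0)\le e^{-\mu/Y}$.
\end{lemma}

\begin{proof}
Inserting $\gamma$ turns $X$ into $X+Y_\gamma$, and both terms are increasing functions of the Poisson process. Let $\phi(t):=\E e^{-tX}$. Mecke's formula, the Harris--FKG inequality \citep{lp} and Jensen's inequality give
$-\phi'(t)=\int_\Fc\E e^{-t(X+Y_\gamma)}\,d\gamma\ge\mu e^{-tY}\phi(t)$, where $d\gamma$ is the intensity measure. Divide by $\phi(t)$ and integrate over $t>0$.
\end{proof}

Let $V:=\max_\pi{\rm V}^\pi_\beta$, and let $\bar V(\gamma)$ be its average over the states of $\gamma$. The Bellman gap of an arc $e$ from $x$ to $y$ is $\Delta(e):=V(x)-r(e)-\beta V(y)\ge0$. A policy lies in $\Pi^*_\beta$ exactly when all its arcs have zero gap. Call a policy \emph{$\beta$-accurate} if all its arcs have gap at most $\ell^{-4}$. Summing around a cycle gives
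\begin{equation}\label{eq:cycle}
\lambda\bar V(\gamma)-\bar r(\gamma)=\frac1{|\gamma|}\sum_{e\in\gamma}\Delta(e)\ \ge0 .
\end{equation}
The next lemma combines the argument of \citet{janson99} for weighted diameters with the familiar span bound on the loss \citep[see][]{wwy}.

\begin{lemma}\label{lem:span}
W.h.p., every state can be reached from every other by a path of cost at most $48\ell$. In that case, for every $\beta$, we have $\spn(V)\le48\ell$ and $\|\lambda V-g^*\|_\infty\le48\lambda\ell$. Moreover, every cycle $\gamma$ of a $\beta$-accurate policy satisfies
\begin{equation}\label{eq:loss}
g^*-\bar r(\gamma)\le\lambda\bigl(\bar V(\gamma^*)-\bar V(\gamma)\bigr)+\ell^{-4}\le48\lambda\ell+\ell^{-4}.
\end{equation}
\end{lemma}

\begin{proof}
Run Dijkstra's algorithm from a state. The largest distance $\tau$ is a sum of independent exponential variables with rates $j(n-j)e^{\delta-1}/n\ge\min(j,n-j)/6$, for $1\le j<n$. Thus $\E e^{\tau/12}\le\exp(\sum_j1/\min(j,n-j))\le e^2n^2$, and $\P(\tau>48\ell)\le e^2n^{-2}$. Take a union bound over the initial state.

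Since $\lambda V\le1$, every arc from $x$ to $y$ satisfies $V(x)\ge V(y)-w(e)$. This bounds the span. Applying \eqref{eq:cycle} to a cycle of a discounted-optimal policy and to $\gamma^*$ gives $\lambda\min V\le g^*\le\lambda\max V$. Applying it to $\gamma$ and $\gamma^*$ gives \eqref{eq:loss}.
\end{proof}

\subsection{Random walks in a strip}

Fix an interval of length $B$, and let $d(x)$ be $1$ plus the distance from $x$ to its nearer end. Let $p^m_B(x,y)$ be the $m$-step transition density of the walk killed outside the interval. \citet[Lemmas~3.4 and~3.7, and (8)]{dsw} prove that
$p^m_B(x,y)\le Cd(x)d(y)\min(m,B^2)^{-3/2}\exp(-m\kappa/B^2+Cm/B^3)$.
Since $2\kappa<10$, for $\ell\le B\le2\ell$ this yields
\begin{equation}\label{eq:kernel}
e^{\delta m}p^m_B(x,y)\le C\,d(x)d(y)\,\bigl(m^{-3/2}+\ell^{-3}\bigr)\,e^{(10(B-\ell)+C)m/\ell^3}.
\end{equation}

We also need to control the mean height of the confined walk. Let $I_B:=[-B/2,B/2]$ and, for a walk started at $x$, put
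\[
\Phi_x(\zeta):=\E_x\Bigl[\exp\Bigl(\zeta B^{-3}\sum_{t<m}S_t\Bigr);\ S_0,\dots,S_m\in I_B\Bigr].
\]

\begin{lemma}\label{lem:tilt}
There are a constant $a>0$ and a function $\psi$, with $\psi(0)=0$ and $\psi(\zeta)\sim a\zeta^2$ as $\zeta\to0$, such that for all large $B$, all $m$ and all $|\zeta|\le1$,
\begin{align*}
\Phi_x(\zeta)&\le CB\exp\bigl(m(\psi(\zeta)-\kappa)/B^2+Cm/B^3\bigr)&&\text{for }x\in I_B,\\
\Phi_x(\zeta)&\ge C^{-1}\exp\bigl(m(\psi(\zeta)-\kappa)/B^2-Cm/B^3\bigr)&&\text{for }|x|\le B/4 .
\end{align*}
\end{lemma}

\begin{proof}
Let $\psi(\zeta)-\kappa$ be the largest Dirichlet eigenvalue of the operator $F\mapsto\frac12F''(u)+\zeta uF(u)$ on $[-\frac12,\frac12]$. Then $\psi(0)=0$ and $|\psi|\le\frac12$. The eigenvalue is simple, so $\psi$ is analytic, and $\psi$ is even by the symmetry $u\mapsto-u$. Its quadratic coefficient is $a=\sum_{j\ge2}\langle F_j,uF_1\rangle^2/(\kappa(j^2-1))>0$, where the $F_j$ are the orthonormal eigenfunctions at $\zeta=0$ \citep{kato}.

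Let $F$ be the positive eigenfunction with $F(0)=1$. Continue it to $[-1,1]$ by the differential equation, then to $\mathbb R$ with a $C^3$ norm bounded uniformly in $|\zeta|\le1$. By compactness, $F(u)\ge(\frac12-|u|)/C$ on $[-\frac12,\frac12]$ and $|F'(\pm\frac12)|\ge1/C$.

Let $b$ be a constant, take $B$ large compared with $b$, and put $B_\pm:=B\pm2b$. By Taylor's formula, for $x\in I_B$,
\[
\Bigl|\E F\Bigl(\frac{x+\xi_1}{B_\pm}\Bigr)-q_\pm(x)F\Bigl(\frac x{B_\pm}\Bigr)\Bigr|\le\frac{C_0}{B^3},
\qquad q_\pm(x):=1+\frac{\psi(\zeta)-\kappa-\zeta x/B_\pm}{B_\pm^2}\le1-\frac1{B^2}.
\]
Hence the functions $f_\pm(x):=F(x/B_\pm)\mp C_0/B$ satisfy
\[
\E f_+(x+\xi_1)\le q_+(x)f_+(x),\qquad \E f_-(x+\xi_1)\ge q_-(x)f_-(x).
\]
They are $C_1/B$-Lipschitz, and $C_0,C_1$ do not depend on $b$. Choose $b$ so large that $f_+\ge C_1/B$ on $I_B$ and $f_-(\pm B/2)\le-C_1/B$.

Given that a step leaves $I_B$ on a given side, its mean overshoot is at most $1$. The steps that leave $I_B$ therefore contribute a nonnegative amount to $\E f_+(x+\xi_1)$ and a nonpositive amount to $\E f_-(x+\xi_1)$. Define $Qf(x):=e^{\zeta x/B^3}\E[f(x+\xi_1);x+\xi_1\in I_B]$ and $\chi:=(\psi(\zeta)-\kappa)/B^2$. Since $e^{\zeta x/B^3}q_\pm(x)=e^{\chi+O(B^{-3})}$, we obtain on $I_B$
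\[
Qf_+\le e^{\chi+C/B^3}f_+,\qquad Q\max(f_-,0)\ge e^{\chi-C/B^3}\max(f_-,0).
\]
Finally $\Phi_x(\zeta)=Q^m1(x)$. Iterate, using that $C_1/B\le f_+\le C$ and $f_-\le C$ on $I_B$, and that $f_-(x)\ge1/C$ for $|x|\le B/4$.
\end{proof}

The last estimate lets us steer the walk at a polynomial cost. Put $m_0:=\lfloor\ell^2/\log\ell\rfloor$.

\begin{lemma}\label{lem:bridge}
Let $|z|\le\ell$ and choose a sign. With probability at least $\ell^{-C}$, we have $S_{m_0}\in[z,z+1]$ and $0\le\pm(S_t-tS_{m_0}/m_0)\le\ell/10$ for all $t\le m_0$.
\end{lemma}

\begin{proof}
By Stirling's formula for the gamma density, $\P(S_{m_0}\in[z,z+1])\ge\ell^{-C}$. Given $S_{m_0}$, the numbers $t-S_t$ for $0<t<m_0$ are uniform order statistics on $[0,m_0-S_{m_0}]$. So the range of $S_t-tS_{m_0}/m_0$ is $O(\sqrt{m_0})=o(\ell)$ with probability at least $1/2$. Cyclic shifts of the steps preserve this range and the conditional law. One of the $m_0$ shifts gives the required sign.
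\end{proof}

We call such a piece of trajectory a \emph{bridge} above or below its chord.

\subsection{Nearly optimal cycles are centered in their strip}

Put $A:=\ell+K$ and $\theta:=11K\ell^{-3}$. The next lemma adapts first moment arguments of \citet{dsw}.

\begin{lemma}\label{lem:strip}
W.h.p.\ on $\Lc_n$, the following hold.
\begin{enumerate}
\item[(a)] There is $Z:\Xc\to[0,A]$ such that $\sigma(e):=Z(x)-Z(y)-r(e)+\theta\ge0$ for every arc $e$ from $x$ to $y$.
\item[(b)] For all $D\in[K,\ell]$, every cycle with $\bar r(\gamma)\ge-D\ell^{-3}$ has length at least $\ell^3/D$.
\end{enumerate}
\end{lemma}

Note that $\sigma$ sums to $|\gamma|\theta-r(\gamma)$ around a cycle $\gamma$, and that along consecutive states $x_0,x_1,\dots$,
\begin{equation}\label{eq:Z}
S_t=Z(x_0)-Z(x_t)+\theta t-\sum_{i<t}\sigma(e_i).
\end{equation}

\begin{proof}
(a) Multiply the costs by $e^\theta$, which replaces $\delta$ with $\delta-\theta$ in \eqref{eq:count}. If some path now has reward more than $A$, take a shortest one. Its cumulative rewards stay in $[0,A+1]$ and end in $(A,A+1]$. By \eqref{eq:count} and \eqref{eq:kernel}, the expected number of such paths is at most
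\[
Cne^{-A}\sum_{m\ge1}\bigl(m^{-3/2}+\ell^{-3}\bigr)e^{(C-K)m/\ell^3}=O(e^{-K}).
\]
Since $r(e)-\theta\le e^{-\theta}(1-e^\theta w(e))$, w.h.p.\ the sum of $r(e)-\theta$ along any path is at most $A$. Along any cycle it is negative, by \eqref{eq:dsw}. Let $Z(x)$ be the supremum of this sum over all finite walks from $x$, including the empty one.

(b) By \eqref{eq:dsw}, a counterexample has length $k\le\ell^3/K$ and $|r(\gamma)|\le\min(1,k\ell^{-2})$. The density of $S_k$ is at most $Ck^{-1/2}$, and a cycle has $k$ possible roots. So the expected number of such cycles with $k\le\ell^2$ is at most $C\sum_{k\le\ell^2}\ell^{-2}k^{-1/2}=O(1/\ell)$. If $k>\ell^2$, root the cycle where $Z$ is largest. By \eqref{eq:Z}, $S_t$ stays in $[-12,A+11]$, and it ends in $[-1,1]$. By \eqref{eq:kernel}, the expected number of cycles with this property is $O(\ell^{-3})$ for each $k$, hence $O(1/K)$ in total.
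\end{proof}

\begin{lemma}\label{lem:center}
W.h.p.\ on $\Lc_n$, for every integer $D\in[K,\ell/\log^2\ell]$, every cycle $\gamma$ with $\bar r(\gamma)\ge-D\ell^{-3}$ and every $\beta$,
\[
\min_\gamma V+\frac\ell2-\varepsilon_D\le\bar V(\gamma)\le\max_\gamma V-\frac\ell2+\varepsilon_D,
\qquad\varepsilon_D:=C\Bigl(\sqrt{D\ell\log\ell}+\frac{\lambda\ell^4}D\Bigr).
\]
\end{lemma}

\begin{proof}
Let $k:=|\gamma|$, $b:=\lfloor\ell^3/D\rfloor$ and $q:=\lfloor k/b\rfloor$. By Lemma~\ref{lem:strip}(b), $q\ge1$. Root the cycle anywhere and cut it into $q$ blocks of $b$ arcs, adding the remainder to the last block. The block lengths $b_i$ lie in $[b,2b)$. For block $i$, with cumulative rewards $S_0,\dots,S_{b_i}$, put $\bar S:=b_i^{-1}\sum_{t<b_i}S_t$ and
\[
R_i:=\max S-\min S,\qquad\rho_i:=\min(\max S-\bar S,\ \bar S-\min S)\ge0 .
\]
By \eqref{eq:Z},
\begin{equation}\label{eq:ranges}
\sum_i(R_i-A)_+\le2k\theta-r(\gamma)\le23kD\ell^{-3}\le46q .
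\end{equation}
Let $y:=C_*\sqrt{D\ell\log\ell}$ for a large constant $C_*$. We claim that w.h.p.\ all these cycles satisfy
\begin{equation}\label{eq:claim}
\frac1k\sum_ib_i\rho_i\ge\frac\ell2-y .
\end{equation}

Set $\eta:=\ell^{-7/2}\sqrt{D\log\ell}$, so that $\eta\ell^3\to0$. Note that $e^{-r(\gamma)}\le e^{2q}$. By \eqref{eq:count} and Markov's inequality, the expected number of rooted $k$-cycles with $\bar r\ge-D\ell^{-3}$ that satisfy \eqref{eq:ranges} and violate \eqref{eq:claim} is at most
\begin{equation}\label{eq:product}
e^{48q-\eta ky}\prod_{i=1}^q\E\exp\bigl(\delta b_i-(R_i-A)_++\eta b_i(\ell/2-\rho_i)\bigr).
\end{equation}
We show that each factor of the product is at most $\ell^C$, by splitting according to $R_i$.

If $R_i>2\ell$, the exponent is negative, because $\delta b_i$ and $\eta b_i\ell$ are $o(\ell)$.

If $R_i<\ell/2$, the exponent is at most $2\delta b_i$. The walk then stays in one of $O(\ell)$ intervals of length $\ell/2+1$. By Lemma~\ref{lem:tilt} with $\zeta=0$, this has probability at most $\ell^Ce^{-3\delta b_i}$.

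Otherwise, take the smallest interval with integer ends that contains the walk. There are $O(\ell^2)$ possibilities. If it has length $B$ and center $c$, then $\ell/2-\rho_i\le(\ell-B)/2+|\bar S-c|+2$. Apply Lemma~\ref{lem:tilt} with $\zeta=\pm\eta B^3$. As $b_i\psi(\zeta)/B^2\le Cb_i\eta^2\ell^4\le C\log\ell$, this interval contributes at most
\[
\ell^C\exp\Bigl(b_i\Bigl(\frac\kappa{\ell^2}-\frac\kappa{B^2}+\frac{\eta(\ell-B)}2\Bigr)-(B-A)_+\Bigr).
\]
For $B\le\ell$ the exponent is nonpositive, because $\eta\ell^3\to0$. For $B>\ell$ it is at most $20(B-\ell)/D-(B-A)_+\le20$, because $A-\ell=K\le D$. This proves the bound on the factors.

Since $\eta ky\ge\frac12qC_*\log\ell$, the quantity \eqref{eq:product} is at most $\ell^{-5q}$ when $C_*$ is large. There are at most $\ell$ values of $D$, and at most $\ell^3$ values of $k$ for each $q$. Summing proves \eqref{eq:claim}.

Now fix $\beta$. Along $\gamma$, the sequence $V(x_t)+S_t$ has increments $\lambda V(x_{t+1})-\Delta(e_t)$. Let $E_i$ be the sum of their absolute values over block $i$. By \eqref{eq:cycle}, \eqref{eq:dsw} and Lemma~\ref{lem:span},
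\[
\frac1k\sum_ib_iE_i\le2b\bigl(2\lambda\|V\|_\infty-\bar r(\gamma)\bigr)\le6+192\lambda\ell^4/D .
\]
Compare each state of block $i$ with the states where $S$ is largest and smallest. This shows that the average of $V$ over the block lies between $\min_\gamma V+\rho_i-E_i$ and $\max_\gamma V-\rho_i+E_i$. Average with weights $b_i/k$ and use \eqref{eq:claim}.
\end{proof}

\subsection{The position of the strip}

Lemma~\ref{lem:center} does not compare the values on different cycles. The next lemma does.

\begin{lemma}\label{lem:floor}
W.h.p.\ on $\Lc_n$, for all $\lambda\le(\ell\log\ell)^{-3}$, every cycle $\gamma$ of a $\beta$-accurate policy satisfies $\min_\gamma V\ge\max_\Xc V-\ell-C\sqrt\ell$.
\end{lemma}

\begin{proof}
Let $s:=\lceil2\sqrt\ell\rceil$. A \emph{link} is a concatenation of three paths: one of cost at most $24s$, one with $2m_0$ arcs and reward at least $-\ell-2$, and one of cost at most $24s$. We first show that for fixed disjoint sets $P,Q$ of $s$ states,
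\begin{equation}\label{eq:link}
\P(\text{no link goes from $P$ to $Q$})\le3e^{-s^2}.
\end{equation}

Split $\Xc$ into halves $\Xc_1\supseteq P$ and $\Xc_2\supseteq Q$. Run Dijkstra's algorithm from $P$ inside $\Xc_1$ until it has found a set $P'$ of $N:=\lfloor e^s\rfloor=n^{o(1)}$ states. The radius $\tau$ is a sum of independent exponential variables with rates at least $j/6$, for $s\le j<N$. Hence $\E e^{s\tau/12}\le\exp(\sum_js/j)\le e^{s^2}$ and $\P(\tau>24s)\le e^{-s^2}$. Build $Q'$ in the same way, backward from $Q$ inside $\Xc_2$. Only arcs from $P'$ to $\Xc_1$ and from $\Xc_2$ to $Q'$ have been examined.

Let $\Fc$ consist of the paths with $2m_0$ arcs from $P'$ to $Q'$ such that:
\begin{itemize}
\item the inner states avoid $P'\cup Q'$, the first of them is in $\Xc_2$, and the last is in $\Xc_1$;
\item the total reward lies in $[-\ell-2,-\ell]$, every prefix and every suffix has reward at most $0$, and every subpath has reward at most $\ell/2$.
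\end{itemize}
These paths use only unexamined arcs. Two bridges that each descend by an amount in $[\ell/2,\ell/2+1]$, the first below its chord and the second above, satisfy the second condition. Counting as in \eqref{eq:count}, we get $\mu\ge N^2\ell^{-C}$.

Insert a member of $\Fc$, and consider another member that shares an arc with it. The shared arcs form maximal runs, each a subpath of the inserted path. A run that contains the first or last arc is a prefix or suffix, so it has reward at most $0$. Let $j$ be the number of other runs. The unshared arcs form $j+1$ paths, of total reward at least $-\ell-2-j\ell/2$. There are at most $\ell^{C(j+1)}$ ways to place the runs. Once its ends are fixed, each unshared path contributes a factor $1/n$ in \eqref{eq:count}, and $e^{2\delta m_0}\le2$. An unshared end in $P'$ or $Q'$ can be chosen in $N$ ways, and when $j=0$ there is at most one such end. Lemma~\ref{lem:janson} thus applies with
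\[
Y\le1+N\ell^C+N^2\sum_{j\ge1}\ell^{C(j+1)}n^{-j/2}\le3N\ell^{C}.
\]
The resulting failure probability $\exp(-N\ell^{-C})$ is less than $e^{-s^2}$. This proves \eqref{eq:link}.

Call a path \emph{cheap} if it has $s$ states and all its arcs cost at most $\ell^2$. The presence of cheap paths on given states is an increasing event, and the absence of a link is a decreasing event. By the Harris--FKG inequality, the probability that two disjoint cheap paths have no link from the first to the second is at most $n^2\ell^{4s}\cdot3e^{-s^2}\to0$.

Now consider a $\beta$-accurate policy. We have $\lambda\|V\|_\infty\le\ell^{-2}$. By \eqref{eq:loss} and Lemma~\ref{lem:strip}(b), all cycles of the policy have length at least $\ell^2>s$. Its arcs satisfy $V(x)\le V(y)+2-w(e)$, so they cost at most $48\ell+2$. Let $P$ be the $s$ consecutive states of $\gamma$ that end where $V$ is smallest on $\gamma$. Let $Q$ be the first $s$ states that the policy visits from a maximizer of $V$. Both are cheap paths, and
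\[
\max_PV\le\min_\gamma V+2s,\qquad\min_QV\ge\max_\Xc V-2s .
\]
If they meet, we are done. Otherwise follow a link. Use $V(x)\ge V(y)-w(e)$ on its outer parts, and $V(x)\ge V(y)+r(e)-\ell^{-2}$ on its middle part. This gives $\max_PV\ge\min_QV-\ell-48s-3$.
\end{proof}

\subsection{Cycles that discounting prefers}

We now construct cycles that give up a little gain in exchange for collecting their rewards early.

\begin{lemma}\label{lem:early}
W.h.p., for every integer $z\in[(\log\ell)^{3/4},\sqrt\ell/\log\ell]$, there is a rooted cycle $\gamma'$ of length $k\le2\ell^3/K$ with
\[
\bar r(\gamma')\ge-Cz^2\ell^{-3},\qquad\frac1k\sum_{t<k}S_t\ge\frac\ell2+z\sqrt\ell .
\]
\end{lemma}

\begin{proof}
Put $B:=\ell-z^2$, $m:=\lfloor\ell^3/K\rfloor$, $\zeta:=4z\sqrt\ell/(aB)$ and $I:=am\zeta^2/B^2$. Uniformly in $z$, we have $B\sim\ell$ and $\zeta\to0$. Also $I$ is of order $z^2/K$, so $I/\log\ell\to\infty$.

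Start the walk anywhere in $[0,1]$. Let $\mathbb Q$ be its law restricted to the event that it stays in $I_B$ for $m$ steps, multiplied by $e^{m\kappa/B^2}$. Let $H:=\zeta B^{-3}\sum_{t<m}S_t$. By Lemma~\ref{lem:tilt}, $\mathbb Q[e^{jH}]=e^{(j^2+o(1))I}$ for $j=0,1,2$. The cases $j=0$ and $j=2$ show that the events $H<I/2$ and $H>4I$ carry a vanishing part of $\mathbb Q[e^H]$. Hence $\mathbb Q(H\ge I/2)\ge e^{-4I}$. In other words, with probability at least $e^{-m\kappa/B^2-4I}$, the walk stays in $I_B$ and has mean height at least $a\zeta B/2=2z\sqrt\ell$.

Let $k:=m+3m_0$ and $J:=C_2z^2/K$ for a large constant $C_2$. Let $\Fc$ consist of the rooted $k$-cycles such that
\[
S_t\in[-J-1,B]\text{ for all }t\le k,\qquad S_k\le-J,\qquad\frac1k\sum_{t<k}S_t\ge\frac\ell2+z\sqrt\ell .
\]
The walk meets these conditions if it does the following, in order:
\begin{itemize}
\item a bridge up to $[B/2,B/2+1]$, above its chord;
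\item $m$ steps in $[0,B]$ with mean height at least $B/2+2z\sqrt\ell$;
\item a bridge back to $[B/2,B/2+1]$, below its chord if it starts above $B/2$, and above its chord otherwise;
\item a bridge down to $[-J-1,-J]$, above its chord.
\end{itemize}
Indeed, the bridges lower the mean height by $O(K)$, and $z^2/2+O(K)\le z\sqrt\ell$. So \eqref{eq:count} gives
\[
\mu\ge\ell^{-C}\exp\bigl(J+m\delta-m\kappa/B^2-4I\bigr)\ge\exp(J-Cz^2/K)\ge e^{z^2/K},
\]
where the last step fixes $C_2$.

Every subpath of a member of $\Fc$, through the root or not, has reward at most $B+2J+2\le\ell-z^2/2$ in absolute value. Insert one member. Apart from its at most $k$ rerootings, a member that shares an arc with it consists of $j\ge1$ shared runs and $j$ unshared paths. The runs can be placed in at most $\ell^{Cj}$ ways. The unshared paths have total reward at least $-J-1-j(\ell-z^2/2)$, and each has range at most $\ell$. For $t\le\ell^3$, Lemma~\ref{lem:tilt} with $\zeta=0$ shows that $t$ steps have range at most $\ell$ with probability at most $\ell^Ce^{-\delta t}$. Each unshared path also contributes a factor $1/n=e^{-\ell}$. Therefore
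\[
Y\le k+e^{J+1}\sum_{j\ge1}\bigl(\ell^Ce^{-z^2/2}\bigr)^j\le k+1 .
\]
By Lemma~\ref{lem:janson}, no member is present with probability at most $\exp(-e^{z^2/K}/(k+1))\le1/\ell$. Take a union bound over $z$. Every member has mean reward at least $-(J+1)/k\ge-Cz^2\ell^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Assume \eqref{eq:dsw} and the conclusions of the lemmas. Let $\lambda\le(\ell\log\ell)^{-3}$, and let $\gamma$ be a cycle of a $\beta$-accurate policy. Put
\[
\nu:=\lambda\ell^{7/2},\qquad u:=\ell^3\bigl(g^*-\bar r(\gamma)\bigr),\qquad D:=\lceil u+K\rceil .
\]
By \eqref{eq:loss}, $D\le\ell/\log^2\ell$. So Lemma~\ref{lem:center} applies to both $\gamma$ and $\gamma^*$. Together with Lemma~\ref{lem:floor}, it gives
\begin{equation}\label{eq:sandwich}
\bar V(\gamma^*)-\varepsilon\le\max V-\frac\ell2\le\bar V(\gamma)+\varepsilon,
\qquad\varepsilon:=C\sqrt\ell\Bigl(\sqrt{D\log\ell}+\frac\nu D\Bigr).
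\end{equation}
Inserting this in \eqref{eq:loss}, we obtain
\begin{equation}\label{eq:key}
u\le C\nu\Bigl(\sqrt{D\log\ell}+\frac\nu D\Bigr)+\frac1\ell,
\qquad\text{and hence}\qquad u\le\max\bigl(K,\,C\nu^2\log\ell\bigr),
\end{equation}
because $D\le3u$ when $u\ge K$.

In the range of the theorem, $\log\ell\le\nu\le\sqrt\ell/\log^3\ell$, so $u\le C\nu^2\log\ell$. For the reverse bound, take a cycle $\gamma'$ from Lemma~\ref{lem:early}. Along it, $V(x_0)\ge S_t+V(x_t)-t\lambda\|V\|_\infty$. Average over $t<k$, and use $\bar V(\gamma')\ge\bar r(\gamma')/\lambda$ and Lemma~\ref{lem:span}:
\[
\max V-\frac\ell2\ge\sqrt\ell\Bigl(z-\frac{Cz^2}\nu-\frac{96\nu}K\Bigr)-2 .
\]
Choose $z$ to be a small constant multiple of $\nu$, rounded down. The right-hand side is then at least $\nu\sqrt\ell/C$. On the other hand, $\bar V(\gamma)\le(g^*+\ell^{-4})/\lambda\le\sqrt\ell$ by \eqref{eq:cycle}. So \eqref{eq:sandwich} yields $\nu\le C(\sqrt{D\log\ell}+\nu/K)$. Hence $D\ge\nu^2/(C\log\ell)$. This is much larger than $K$, so $u\ge\nu^2/(C\log\ell)$.

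In the original units, the relative loss is $u\ell^{-3}/(1-g^*)\sim u\ell^{-3}$. Since $\nu^2\ell^{-3}=\lambda^2\ell^4$, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

To pass from a small loss to no loss, we need a lower bound on the gain-gap. We obtain it by inflating the costs of the optimal cycle. A related change of variables is used in the smoothed analysis of \citet{ls26}.

\begin{lemma}\label{lem:scale}
With probability at least $e^{-1/K}$, every cycle $\gamma$ satisfies
\[
g^*-\bar r(\gamma)\ge\frac{w(\gamma\setminus\gamma^*)}{2KL|\gamma|},
\]
where $\gamma\setminus\gamma^*$ is the set of arcs of $\gamma$ that are not in $\gamma^*$.
\end{lemma}

\begin{proof}
For a weighted $k$-cycle $\gamma$, let $\gamma^+$ be the same cycle with costs multiplied by $q_k:=e^{1/(Kk)}$. Let $f(\gamma)$ be the probability that $\gamma$ is the optimal cycle once inserted. By Mecke's formula, $\int f(\gamma)\,d\gamma=1$, the integral running over cycles of all lengths.

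If $\gamma^+$ is optimal once inserted, so is $\gamma$, since passing from $\gamma^+$ to $\gamma$ divides the mean cost of any cycle by at most $q_k$. By Mecke's formula again, the probability that $\gamma^*$ remains optimal after inflation is $\int f(\gamma^+)\,d\gamma$. The intensity of costs is a multiple of Lebesgue measure and $q_k^k=e^{1/K}$, so this integral equals $e^{-1/K}$. On that event,
\[
w(\gamma\setminus\gamma^*)+q_Lw(\gamma\cap\gamma^*)\ge q_L(1-g^*)|\gamma| .
\]
Divide by $q_L$ and use $1-1/q_L\ge1/(2KL)$.
\end{proof}

\begin{lemma}\label{lem:gap}
W.h.p.\ on $\Lc_n$, every cycle $\gamma\ne\gamma^*$ has $g^*-\bar r(\gamma)\ge\ell^{-3}(\log\ell)^{-1/5}$. W.h.p.\ on $\Lc_n^c$, we have $L\le K$, and every cycle $\gamma\ne\gamma^*$ has $g^*-\bar r(\gamma)\ge1/(4K^6)$.
\end{lemma}

\begin{proof}
\emph{On $\Lc_n$.} Let $\omega:=\exp(K^4)\le(\log\ell)^{1/10}$, and suppose that $g^*-\bar r(\gamma)<\ell^{-3}\omega^{-2}$. By Lemma~\ref{lem:scale} and \eqref{eq:dsw}, $w(\gamma\setminus\gamma^*)\le2K^2\omega^{-2}|\gamma|=o(|\gamma|)$. Both cycles have mean cost $1+o(1)$. So they share an arc, and $|\gamma|\le2K\ell^3$.

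It follows that $\gamma$ contains a \emph{detour}: a path between two distinct states $x,y$ of $\gamma^*$ whose arcs and inner states are outside $\gamma^*$. Its length $m$ is its cost plus its reward. By \eqref{eq:Z}, $m\le4K^3\omega^{-2}\ell^3+A+\theta m$, so $m\le\ell^3/\omega$.

The detour and $\gamma^*$ form two paths from $x$ to $y$ and one from $y$ to $x$. This digraph has one more arc than it has states. The sum of $\sigma$ over it is $O(K^2)$, so $S_t=Z(x_0)-Z(x_t)+O(K^2)$ along each of the three paths. Put $i:=\lfloor Z(x)\rfloor$ and $j:=\lfloor A-Z(y)\rfloor$. Given $i$ and $j$, each of the three walks stays in a fixed interval of length $\ell+O(K^2)$. One of its endpoints is at distance $i+O(K^2)$ from one end of the interval, and the other is at distance $j+O(K^2)$ from the opposite end. The three rewards sum to $-(\ell-i-j)+O(K^2)$. So the factor $n^{-1}e^{-S_k}$ in \eqref{eq:count} is $e^{-i-j+O(K^2)}$.

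We bound the expected number of such digraphs. By \eqref{eq:kernel}, the pairs with $i+j\ge\ell/2$ contribute at most $n^{-1/2}\ell^C$ in total. For the other pairs, each walk moves by at least $\ell/3$. In at most $\ell$ steps, this has probability at most $e^{-\ell/C}$ by Chernoff's bound. Using \eqref{eq:kernel} for the longer walks, the sum over all lengths up to $M\le K\ell^3$ of one path gives a factor at most
\[
e^{CK^3}(1+i)(1+j)\bigl(\ell^{-1/2}+M\ell^{-3}\bigr).
\]
Take $M=\ell^3/\omega$ for the detour and $M=K\ell^3$ for the two other paths. Summing over $i$ and $j$ gives at most $e^{CK^3}(\ell^{-1/2}+1/\omega)$, which tends to $0$.

\emph{On $\Lc_n^c$.} For $t\le1$, the expected number of $k$-cycles with mean cost at most $te^{-\delta}$ is at most
\begin{equation}\label{eq:light}
\frac1k\cdot\frac{(kt/e)^k}{k!}\le t^kk^{-3/2}.
\end{equation}
Hence w.h.p.\ on $\Lc_n^c$, $L\le K$ and all cycles have mean cost at least $1/K$. By the same count, except with probability $O(1/K)$, no arc outside $\gamma^*$ of cost at most $K^{-2}$ leaves a state of $\gamma^*$. So either $\gamma$ is disjoint from $\gamma^*$, or $w(\gamma\setminus\gamma^*)\ge K^{-2}$ while $w(\gamma\cap\gamma^*)\le K$. In both cases, $w(\gamma\setminus\gamma^*)\ge w(\gamma)/(2K^3)\ge|\gamma|/(2K^4)$. Apply Lemma~\ref{lem:scale}.
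\end{proof}

It remains to show that a short optimal cycle cannot attract every state when the horizon is small.

\begin{lemma}\label{lem:short}
Let $1/\lambda=\ell/5000$. W.h.p.\ on $\Lc_n^c$, some policy in $\Pi^*_\beta$ is not gain-optimal.
\end{lemma}

\begin{proof}
We do not condition on $\Lc_n^c$. The discounted-optimal policy $\pi$ is a.s.\ unique. Let $\gamma_0$ be the cycle it reaches from a fixed state $x_0$. Let $U:=1/\lambda-V$ be the optimal discounted cost. W.h.p.\ no arc costs less than $n^{-2}$, and $g^*\ge-1$. So by Lemma~\ref{lem:span}, w.h.p.\ $n^{-2}\le U\le50\ell$.

\emph{Step 1: w.h.p.\ $|\gamma_0|\le n^{3/4}$.} Write $\pi(x)$ for the successor of $x$, and $P^\pi$ for the transition matrix. The costs of the arcs of $\pi$ form the vector $({\rm Id}-\beta P^\pi)U$. The probability that no other arc has a negative Bellman gap depends only on $U$. By Mecke's formula and this linear change of variables, the law of the successor map given $U$ is proportional to
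\[
\det({\rm Id}-\beta P^\pi)=\prod_{\text{cycles }\gamma\text{ of }\pi}\bigl(1-\beta^{|\gamma|}\bigr)
\]
on the maps with $\beta U(\pi(x))\le U(x)$ for all $x$. Changing $\pi(x)$ affects only the factor of a cycle through $x$, which lies in $[\lambda,1]$. So, given $U$ and all other successors, each allowed value of $\pi(x)$ has probability at least $\lambda/n$.

Group the states according to the interval $[\beta^{i+1},\beta^i)$, $i\in\mathbb Z$, that contains $U(x)$. There are at most $\ell^2$ groups, and all moves inside a group are allowed. Suppose the trajectory $x_0,\dots,x_t$ has no repetition, and that $n_t$ of its states are in the group of $x_t$. The next step then closes a cycle with probability at least $\lambda n_t/n$. Over any $m$ distinct states, $\sum_tn_t\ge m^2/(2\ell^2)$. So the trajectory avoids repetition for $m$ steps with probability at most $\exp(-\lambda m^2/(2\ell^2n))$. Take $m=\lfloor n^{3/4}\rfloor$.

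\emph{Step 2: few states can influence $\gamma_0$.} Call a state \emph{sensitive} if it lies on $\gamma_0$, or if it ends a path $e_0,\dots,e_{t-1}$ that starts on $\gamma_0$ with an arc outside $\pi$ and satisfies $\sum_i\beta^{i-t}\Delta(e_i)\le50\ell$. Given $\pi$ and $U$, the other arcs form a Poisson process. The gaps of those that leave a given state have intensity at most $1$ on $(0,\infty)$. Apply Chernoff's bound with parameter $p:=1/500$. The expected number of such paths from one state of $\gamma_0$ is at most
\[
e^{50p\ell}\sum_{t\ge1}\frac{\beta^t}p\prod_{i=1}^{t-1}\Bigl(1+\frac{\beta^{t-i}}p\Bigr)\le\frac{e^{50p\ell+1/(p\lambda)}}{p\lambda}\le\ell\,n^{1/5}.
\]
By Step~1, w.h.p.\ at most $n^{0.96}$ states are sensitive.

\emph{Step 3: inserting the optimal cycle.} Assume $U\le50\ell$, and insert a cycle $\gamma$ with no sensitive state. The optimal value increases by a function $G$ with $0\le G\le U$. Suppose that $G>0$ at some state of $\gamma_0$, and follow a new optimal policy from there. Along an old arc $e$ from $x$ to $y$, we have $G(x)=\beta G(y)-\Delta(e)$. So $G$ strictly increases until the trajectory reaches a state $z$ of $\gamma$, which it must do. The part of this path after its last visit to $\gamma_0$ starts with an arc outside $\pi$ and has $\sum_i\beta^i\Delta(e_i)<\beta^tG(z)$. Then $z$ is sensitive, a contradiction. Hence $G=0$ on $\gamma_0$, and $\gamma_0$ is still a cycle of a discounted-optimal policy.

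Finally, suppose that $\Lc_n^c$ occurs, $L\le K$, and $\Pi^*_\beta\subseteq\Pi^*_{-1}$. Then some cycle of length at most $K$ and mean cost at most $e^{-\delta}$ is the only cycle of every policy in $\Pi^*_\beta$. By \eqref{eq:light}, cycles of such length and cost have total intensity at most $3$, and each of their states is uniformly distributed. By Mecke's formula and Steps 2 and 3, this event has probability at most $3Kn^{-0.04}+o(1)$. Since $L\le K$ w.h.p.\ on $\Lc_n^c$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Theorem~\ref{thm:loss} shows that the loss is positive at horizon $\ell^{7/2}/\log\ell$. This is the lower bound. Now let $1/\lambda\ge\ell^{7/2}\log\ell$, that is, $\nu\le1/\log\ell$. Let $\gamma$ be a cycle of a $\beta$-accurate policy. The second inequality of \eqref{eq:key} gives $u\le K$, and the first then gives $u\le C\sqrt{K/\log\ell}<(\log\ell)^{-1/5}$. By Lemma~\ref{lem:gap}, $\gamma=\gamma^*$. So, simultaneously for all such $\beta$, every $\beta$-accurate policy is gain-optimal.

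(ii) Lemma~\ref{lem:short} gives the lower bound. By \eqref{eq:loss} and Lemma~\ref{lem:gap}, every $\beta$-accurate policy is gain-optimal when $1/\lambda\ge200K^6\ell$. Choose $K$ with $200K^6\le a_n$ for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vi}]
In the normalized units, the initial error is $\|1/\lambda-V\|_\infty$, which is w.h.p.\ at most $2/\lambda+48\ell\le\ell^4$. The iterations multiply it by at most $\ell^{-9}$. The arcs of the greedy policy therefore have gap at most $2\ell^{-5}$, so this policy is $\beta$-accurate. The preceding proof shows that it is gain-optimal w.h.p., both on $\Lc_n$ and on $\Lc_n^c$.
\end{proof}

\begin{remark}\label{rem:uniform}
Theorems~\ref{thm:main} and~\ref{thm:loss} hold unchanged if the $W_{xy}$ are uniform on $[0,1]$. The event of Lemma~\ref{lem:span} depends only on the truncated costs $\min(W_{xy},p)$, where $p:=\ell^2/n$. On that event, every state has an arc of normalized cost at most $48\ell$, and $\spn(V)\le48\ell$. So no discounted-optimal policy uses an arc of normalized cost above $96\ell$. The sets $\Pi^*_\beta$, their gains and $g^*$ are therefore functions of the truncated costs. The truncated uniform and exponential laws are at squared Hellinger distance $O(p^3)$. Since $n^2p^3\to0$, the two arrays of truncated costs can be coupled so that they agree w.h.p.
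\end{remark}

\begin{thebibliography}{99}

\bibitem[Allamigeon et~al.(2026)]{aggk}
Allamigeon, X., Gaubert, S., Grand-Cl\'ement, J., and Katz, R. (2026). Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295.

\bibitem[Asadi et~al.(2026)]{acl}
Asadi, A., Chatterjee, K., and Luo, R. (2026). Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150.

\bibitem[Blackwell(1962)]{blackwell}
Blackwell, D. (1962). Discrete dynamic programming. \emph{Annals of Mathematical Statistics}, 33:719--726.

\bibitem[Boone(2023)]{boone}
Boone, V. (2023). When do discounted-optimal policies also optimize the gain? arXiv:2304.08048.

\bibitem[Ding(2013)]{ding}
Ding, J. (2013). Scaling window for mean-field percolation of averages. \emph{Annals of Probability}, 41.

\bibitem[Ding et~al.(2015)]{dsw}
Ding, J., Sun, N., and Wilson, D.~B. (2015). Supercritical minimum mean-weight cycles. arXiv:1504.00918.

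\bibitem[Gaubert et~al.(2025)]{ggk}
Gaubert, S., Grand-Cl\'ement, J., and Katz, R.~D. (2025). Thresholds for sensitive optimality and Blackwell optimality in stochastic games. arXiv:2506.18545.

\bibitem[Grand-Cl\'ement and Petrik(2023)]{gcp}
Grand-Cl\'ement, J. and Petrik, M. (2023). Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. arXiv:2302.00036.

\bibitem[Janson(1990)]{janson90}
Janson, S. (1990). Poisson approximation for large deviations. \emph{Random Structures \& Algorithms}, 1.

\bibitem[Janson(1999)]{janson99}
Janson, S. (1999). One, two and three times $\log n/n$ for paths in a complete graph with random weights. \emph{Combinatorics, Probability and Computing}, 8.

\bibitem[Kato(1966)]{kato}
Kato, T. (1966). \emph{Perturbation Theory for Linear Operators}. Springer.

\bibitem[Last and Penrose(2017)]{lp}
Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

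\bibitem[Loff and Skomra(2024)]{ls24}
Loff, B. and Skomra, M. (2024). Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975.

\bibitem[Loff and Skomra(2026)]{ls26}
Loff, B. and Skomra, M. (2026). Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149.

\bibitem[Madani(2002)]{madani}
Madani, O. (2002). Polynomial value iteration algorithms for deterministic MDPs. In \emph{Uncertainty in Artificial Intelligence}. arXiv:1301.0583.

\bibitem[Mathieu and Wilson(2013)]{mw}
Mathieu, C. and Wilson, D.~B. (2013). The min mean-weight cycle in a random network. \emph{Combinatorics, Probability and Computing}, 22. arXiv:1201.3955.

\bibitem[Wang et~al.(2022)]{wwy}
Wang, J., Wang, M., and Yang, L.~F. (2022). Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603.

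\bibitem[Zwick and Paterson(1996)]{zp}
Zwick, U. and Paterson, M. (1996). The complexity of mean payoff games on graphs. \emph{Theoretical Computer Science}, 158:343--359.

\end{thebibliography}

\end{document}
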